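# Estimating Latent-Variable Graphical Models with High Degree: The Cube-Root Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

When each hidden variable of a graphical model has three noisy views, moments and pseudolikelihood give consistent estimates at any treewidth, but at a cost exponential in the degree $\Delta$. If the hidden variables were observed, the cost would be polynomial in $\Delta$. We determine the true cost for hidden Ising models with bounded couplings: optimizing the supervised pseudolikelihood to accuracy $\varepsilon$ from the views takes time $\exp(\Theta(\Delta^{1/3}\log^{2/3}(\Delta/\varepsilon)))$, up to polynomial factors. The upper bound is attained by a convex method. The lower bound, proved for $e^{-\Delta^{1/4}}\le\varepsilon\le\Delta^{-4}$, is a reduction from satisfiability. In particular, estimating these models from i.i.d. data is NP-hard, even though polynomially many examples suffice statistically.

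## 1. Introduction

Undirected latent-variable models are hard to fit for two reasons. Hidden variables make the likelihood non-convex, and the partition function is intractable. Pseudolikelihood (Besag, 1975) avoids the second difficulty when everything is observed. The spectral method of moments (Anandkumar et al., 2014) avoids the first when the hidden structure is simple.

Chaganty & Liang (2014) combined the two for *bottlenecked* models, in which every hidden variable has three conditionally independent views. They recover hidden marginals from the views and then optimize the supervised pseudolikelihood. This removes any dependence on treewidth but, as they point out, is exponential in the size of the neighborhoods. A later method for noisy Ising models (Goel et al., 2019) is exponential in the total coupling strength at a variable, which again means $e^{O(\Delta)}$ at degree $\Delta$. The basic question behind this approach has thus remained open: what does it cost to replace supervision by views?

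In this paper, we answer the question for hidden Ising models. The cost is $e^{\Theta(\Gamma)}$, where

$$\Gamma\triangleq\Delta^{1/3}\log^{2/3}(\Delta/\varepsilon).$$

Exponential dependence on the degree is therefore unnecessary, while polynomial dependence is impossible unless NP = RP, at any fixed positive noise level.

| Data and method | Examples | Time |
|---|---|---|
| Hidden variables observed | $\mathrm{poly}(\Delta/\varepsilon)$ | polynomial |
| Views, full likelihood (Proposition 1) | $O((p\Delta/\varepsilon)^2)$ | $e^{O(p)}$ |
| Views, earlier pseudolikelihood method | $e^{O(\Delta)}$ | $e^{O(\Delta)}$ |
| Views, Theorem 1 | $e^{O(\Gamma)}$ | $e^{O(\Gamma)}$ |
| Views, any method (Corollary 1) | any | not $e^{o(\Gamma)}$ unless NP = RP |

*Table 1. Cost of accuracy $\varepsilon$ with $p$ hidden variables. Exponential entries omit polynomial factors.*

The argument has three steps. First, we replace the logistic loss by a convex loss that can be evaluated using only low frequencies, which are cheap to estimate through noise (Section 4). Second, we construct two neighborhoods with different parameters whose views are nearly identical (Section 5.1). Third, we surround such a neighborhood with a model that selects between the two according to whether a formula is satisfiable. The selection is made by a secret-shared computation, so it stays hidden although every variable has views (Sections 5.2 and 5.3).

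## 2. Setup

Let $\mathcal G$ be a graph on $[p]$ with neighborhoods $\mathcal N(i)$. The hidden variables, or *spins*, $\mathbf h\in\{\pm1\}^p$ have distribution

$$\mathbb P_\theta(\mathbf h)=\exp\Big(\sum_i\theta_ih_i+\sum_{\{i,j\}\in\mathcal G}\theta_{ij}h_ih_j-A(\theta)\Big).$$

We call the $\theta_i$ *fields* and the $\theta_{ij}$ *couplings*. Each $h_i$ has three observed views $x_i^a,x_i^b,x_i^c$. Each view is a copy of $h_i$, flipped independently with probability $\eta$.

For $w=(w_0,(w_j)_{j\in\mathcal N(i)})$, let $L_w=w_0+\sum_jw_jh_j$. The conditional distribution of $h_i$ given the other spins is $e^{h_iL_{w^*}}/(2\cosh L_{w^*})$, where $w^*$ lists the true field and couplings at $i$.

**Problem statement.** We are given $\mathcal G$ and the views from $n$ independent draws of the model. For each $i$ we must return a vector $\hat w_i$. We measure its quality by the excess supervised pseudolikelihood loss

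$$R_i(w)\triangleq\mathbb E\,\mathrm{kl}(L_{w^*},L_w),\qquad \mathrm{kl}(L^*,L)\triangleq\int_{L^*}^{L}(L-t)\operatorname{sech}^2t\,dt. \tag{1}$$

Here $\mathrm{kl}$ is the Kullback–Leibler divergence between the two conditional distributions of $h_i$. An estimator has *accuracy* $\varepsilon$ if $\mathbb E R_i(\hat w_i)\le\varepsilon$ for every $i$ and every model satisfying the assumptions below.

We use this criterion because parameter recovery can require exponentially many examples even with full supervision (Santhanam & Wainwright, 2012). When the supervised problem is well conditioned, small $R_i$ implies small parameter error (Section 4.2).

**Notation.** Constants, including those in $O(\cdot)$, may depend on $\eta$ and on nothing else unless stated. We write $\mathrm i=\sqrt{-1}$. Distances between distributions are in total variation.

### 2.1. Assumptions

**Assumption 1 (Bounded couplings).** The graph has maximum degree at most $\Delta$, where $\Delta\ge2$. All couplings lie in $[-1,1]$ and all fields lie in $[-\Delta,\Delta]$.

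**Assumption 2 (Views).** The noise level $\eta\in(0,1/2)$ is fixed and known.

We assume nothing about treewidth, mixing or conditioning. Two consequences of Assumption 2 will be used. First, the variables $\hat h_i=(x_i^a+x_i^b+x_i^c)/(3-6\eta)$ are independent given $\mathbf h$, and for a constant $v$,

$$\mathbb E[\hat h_i\mid\mathbf h]=h_i,\qquad \mathbb E[\hat h_i^2\mid\mathbf h]\le1+v. \tag{2}$$

Second, a flip with probability $\eta$ is the same as replacement by a fair coin with probability $2\eta$. So with probability $8\eta^3$ all three views of a spin are fair coins, in which case we call the spin *erased*.

## 3. Sufficient statistics

We first check that the degree is no statistical obstacle. Let $\mu$ be the vector of means of the $h_i$ and of the products $h_ih_j$ on edges. Let $\hat\mu$ be the corresponding empirical means of $\hat h_i$ and $\hat h_i\hat h_j$. The full-likelihood estimator of Chaganty & Liang (2014) maximizes $\theta^\top\hat\mu-A(\theta)$, which we do over the parameters allowed by Assumption 1.

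**Proposition 1 (Polynomial sample complexity).** *This estimator has accuracy $\varepsilon$ with $n=O((p\Delta/\varepsilon)^2)$ examples.*

*Proof.* Optimality of $\hat\theta$ gives $\mathrm{KL}(\mathbb P_{\theta^*}\|\mathbb P_{\hat\theta})\le(\hat\theta-\theta^*)^\top(\hat\mu-\mu)$. By (2), the right side has expectation at most $3p\Delta(1+v)/\sqrt n$. By the chain rule, the left side bounds every $R_i$. □

This estimator needs the log-partition function $A(\theta)$. The rest of the paper concerns what can be done in limited time.

## 4. Recovering parameters

Fix a spin $h_i$ and let $\mathcal W=[-\Delta,\Delta]\times[-1,1]^{\mathcal N(i)}$. For $w\in\mathcal W$ we have $|L_w|\le2\Delta$.

**Example.** Consider a single frequency $\omega$. Since spins are $\pm1$,

$$e^{\mathrm i\omega L_w}=e^{\mathrm i\omega w_0}\prod_{j\in\mathcal N(i)}\big(\cos\omega w_j+\mathrm i\,h_j\sin\omega w_j\big). \tag{3}$$

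Substituting $\hat h_j$ for $h_j$ gives an unbiased estimate with second moment at most $\prod_j(1+v\sin^2\omega w_j)\le e^{v\omega^2\Delta}$. Low frequencies are therefore cheap. The logistic loss, however, contains frequencies of order one, which cost $e^{\Theta(\Delta)}$.

The way out is that the true margin $h_iL_{w^*}$ is rarely very negative, so the loss needs to be accurate only on a half-line. A low-frequency function can change quickly near the end of a half-line if it is allowed to be large beyond that end.

### 4.1. A low-frequency loss

Let $\ell=\log(256\Delta/\varepsilon)$. Let $N$ be the smallest odd integer that is at least $\ell+\Delta^{2/3}\ell^{1/3}$, and let $d=\lceil4\sqrt{N\ell}\,\rceil$. Then

$$8N\le e^\ell,\qquad \ell\le d=O(\ell+\Gamma),\qquad \Delta(d/N)^2=O(d). \tag{4}$$

We start from the function

$$g_0(t)=\big(1-\tanh(t/N)\big)^N=e^{-t}\cosh^{-N}(t/N).$$

Because $e^tg_0(t)$ is even, the expected margin loss with derivative $-g_0$ is stationary at the true parameter. The case $N=1$ is pseudolikelihood, and the limit $N\to\infty$ is interaction screening (Vuffray et al., 2016). We replace the $N$-th power by a polynomial of degree $O(d)$ (see the appendix for the proof).

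**Lemma 1 (Low-frequency surrogate).** *There is a smooth nonincreasing function $g$ on $\mathbb R$ with the following properties.*

*(a) $|g(t)-g_0(t)|\,e^t/(2\cosh t)\le e^{-\ell}$ for all $t$.*

*(b) $-g'(t)\ge\frac14\operatorname{sech}^2t-e^{-2\ell}$ for all $t$.*

*(c) On $[-2\Delta,2\Delta]$, $g$ is within $e^{-\ell}$ of a sum $\check g(t)=\operatorname{Re}\sum_rc_re^{\mathrm i\omega_rt}$ with $|\omega_r|=O(d/N)$. The number of terms, the value of $\sum_r|c_r|$, and the time needed to compute the terms are all $e^{O(d)}$.*

Let $F$ be an antiderivative of $-g$. The objective $\Phi(w)\triangleq\mathbb E F(h_iL_w)$ is convex, and it controls the pseudolikelihood.

**Lemma 2 (Calibration).** *For all $w\in\mathcal W$, $\ \Phi(w)-\Phi(w^*)\ge\frac14R_i(w)-9\Delta e^{-\ell}$.*

*Proof.* Condition on the neighbors of $i$. Put $L^*=L_{w^*}$ and $q_\pm=e^{\pm L^*}/(2\cosh L^*)$. The conditional objective is $\Psi(L)=q_+F(L)+q_-F(-L)$.

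Since $q_+g_0(L^*)=q_-g_0(-L^*)$, property (a) gives $|\Psi'(L^*)|\le2e^{-\ell}$. Property (b) gives $\Psi''(t)\ge\frac14\operatorname{sech}^2t-e^{-2\ell}$. As $|L_w-L^*|\le4\Delta$, Taylor's formula and (1) yield

$$\Psi(L_w)-\Psi(L^*)\ge\tfrac14\mathrm{kl}(L^*,L_w)-8\Delta e^{-\ell}-8\Delta^2e^{-2\ell}.$$

Now use $8\Delta e^{-\ell}\le1$ and take expectations. □

### 4.2. Gradients from views

Put $\phi_0=1$ and $\phi_j=h_j$ for $j\in\mathcal N(i)$, so that $\partial_j\Phi(w)=-\mathbb E[h_i\phi_j\,g(h_iL_w)]$. With $\check g$ in place of $g$,

$$-h_i\phi_j\,\check g(h_iL_w)=-\operatorname{Re}\sum_{\sigma=\pm1}\sum_rc_r\,\frac{\sigma+h_i}{2}\,\phi_j\,e^{\mathrm i\sigma\omega_rL_w}. \tag{5}$$

Expand the exponential by (3). If $j\ne0$, multiply $\phi_j$ into the $j$-th factor, using $h_j^2=1$. Every term is now a product of affine functions of distinct spins. Define $G_j(w)$ by substituting $\hat{\mathbf h}$ for $\mathbf h$ in these products.

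> **Algorithm 1** FitLocal
>
> **Input:** Views of $h_i$ and its neighbors in $n$ examples; step size $\gamma$.
> **Output:** Local parameters $\hat w_i$.
>
> 1. Set $w^{(1)}=0$.
> 2. For $k=1,\dots,n$, compute $G(w^{(k)})$ from example $k$. Let $w^{(k+1)}$ be the projection of $w^{(k)}-\gamma G(w^{(k)})$ onto $\mathcal W$.
> 3. Return the average of $w^{(1)},\dots,w^{(n)}$.

**Theorem 1 (Upper bound).** *For every $\varepsilon\in(0,1)$, Algorithm 1 with a suitable step size has accuracy $\varepsilon$ using $n=(\Delta/\varepsilon)^{O(1)}e^{O(\Gamma)}$ examples. Its running time per hidden variable obeys the same bound.*

*Proof.* By (2), $\mathbb E[G_j(w)\mid\mathbf h]$ equals (5). Lemma 1(c) therefore gives

$$\big|(\mathbb E G(w)-\nabla\Phi(w))^\top(w-w^*)\big|\le4\Delta e^{-\ell}.$$

In each product, the factors containing $\hat h_i$ and $\hat h_j$ have conditional second moment at most $1+v$. The others together contribute at most $e^{v\omega_r^2\Delta}$, which is $e^{O(d)}$ by (4). Hence $\mathbb E\|G(w)\|^2\le B^2$ on $\mathcal W$, for some $B=e^{O(d)}$.

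The set $\mathcal W$ has diameter at most $3\Delta$. Take $\gamma=3\Delta/(B\sqrt n)$ and sum over $k$ the inequalities

$$2\gamma\,G(w^{(k)})^\top(w^{(k)}-w^*)\le\|w^{(k)}-w^*\|^2-\|w^{(k+1)}-w^*\|^2+\gamma^2\|G(w^{(k)})\|^2.$$

Convexity gives $\mathbb E\Phi(\hat w_i)-\Phi(w^*)\le3\Delta B/\sqrt n+4\Delta e^{-\ell}$. By Lemma 2,

$$\mathbb E R_i(\hat w_i)\le12\Delta B/\sqrt n+52\Delta e^{-\ell}.$$

This is at most $\varepsilon$ for some $n=e^{O(d)}$. Each step takes time $e^{O(d)}$, and (4) completes the proof. □

**Remarks.** The proof uses the views only through (2), so it covers any known full-rank conditional moments.

The graph need not be known. Let $j$ range over all other spins and add the constraint $\sum_{j\ne0}|w_j|\le\Delta$ to $\mathcal W$. Then $\sum_{j\ne0}w_j^2\le\Delta$ still holds, and $n$ grows by a factor of at most $p$.

Finally, suppose the supervised information matrix $\mathbb E[\operatorname{sech}^2(L_{w^*})\phi\phi^\top]$ has smallest eigenvalue $\lambda_{\min}>0$. The bound $\operatorname{sech}^2t\ge e^{-2|t-L^*|}\operatorname{sech}^2L^*$ gives

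$$\mathrm{kl}(L^*,L)\ge\frac{(L-L^*)^2\operatorname{sech}^2L^*}{2+2|L-L^*|}.$$

Hence $\mathbb E\|\hat w_i-w^*\|^2\le10\Delta\varepsilon/\lambda_{\min}$, and the parameters themselves are recovered.

## 5. Hiding parameters

We now show that the exponent $\Gamma$ cannot be improved. By Proposition 1, the obstruction has to be computational. We begin with a statistical obstruction inside one neighborhood, and then make the rest of the model useless to an efficient estimator.

### 5.1. Two indistinguishable neighborhoods

Consider a *hub* spin $u$ with neighbors $s\in\{\pm1\}^D$, where $D$ is even. Let $m=m(s)=\frac12\sum_js_j$. Given positive weights $\nu_\pm$, define

$$\pi_\pm(u,s)\propto\nu_\pm(m)\,2^{um}\,(1\pm\xi u). \tag{6}$$

In both distributions the hub has couplings $\frac12\log2$. Its field is $\pm\operatorname{artanh}\xi$. The weights $\nu_\pm$ stand for the influence of the rest of the model, and they can be chosen to mask the sign of the field.

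**Lemma 3 (Indistinguishable pair).** *Let $0<\xi<1/(64D)$ and $\lambda=\frac18\log\frac1{64D\xi}$. There are weights $\nu_\pm$ with the following properties.*

*(a) $\frac14\le2^{|m|}\nu_\pm(m)\le\frac54$ for $|m|\le D/2$, and $\pi_\pm(m=0)\ge1/(2\sqrt D)$.*

*(b) Let $S\subseteq[D]$ with $|S|\le D/2$. Suppose we observe $u$, the spins $s_S$, and the views of the other $s_j$. The distributions of this observation under $\pi_+$ and $\pi_-$ are within $8\exp(-c_1D^{1/3}\lambda^{2/3})$, for a constant $c_1>0$.*

*The weights are computable in time polynomial in $D$, $\lambda$ and the number of digits required.*

### 5.2. Computing in plain view

Next we need to generate $\nu_+$ or $\nu_-$ inside a model without letting the views show which.

A *circuit* is a directed acyclic graph of gates. A *coin* has no inputs and sends a uniform bit along one wire. An *output* copies its one input and has no outgoing wire. Every other gate computes a Boolean function of one or two inputs and sends the result along one or two wires. A set of gates *reveals* the inputs and values of its members.

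The next lemma is a version of the recursive compiler of Ananth et al. (2018), built on the masking scheme of Ishai et al. (2003). The appendix proves it in the form we need, in which most outputs also remain secret.

**Lemma 4 (Private circuits).** *There is an absolute constant $\delta_0>0$ such that, given a circuit $C$ and an integer $\kappa\ge2$, one can construct in time $\mathrm{poly}(|C|,\kappa)$ a circuit $C^\star$ with the following properties.*

*(a) The gates of $C^\star$ are partitioned into blocks, one for each gate of $C$. Each wire of $C$ becomes a bundle of wires, whose value is defined as their parity. The block of a coin consists of coins, which form its outgoing bundle. Every other block computes its gate correctly on bundle values, whatever its incoming wires and internal coins are. The block of an output delivers its value at a single output gate.*

*(b) Each set $E$ of gates of $C^\star$ determines a set $E_0$ of gates of $C$ as follows. Given the values $z$ of the coin bundles, the distribution of what $E$ reveals depends only on what $E_0$ reveals when $C$ is run on $z$.*

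*(c) Suppose $E$ contains each gate independently with probability at most $\delta_0$. Then each non-output gate lies in $E_0$ with probability at most $2^{-\kappa}$. Any $j$ given outputs all lie in $E_0$ with probability at most $16^{-j}$.*

To enforce gates using bounded couplings, we use many auxiliary spins that are rarely positive. Their effect on the energy is linear in that small probability, whereas the information in their views is quadratic in it.

**Lemma 5 (Quiet factors).** *For each integer $q$ and $\delta\in(0,1)$ there is a constant $C_0$ with the following property. Let $\kappa\ge2$ and $V:\{\pm1\}^q\to[-2\kappa,0]$. To $q$ spins $\sigma$ one can attach at most $C_0\kappa^2$ mutually nonadjacent spins, with couplings $\pm\frac12$ and efficiently computable fields of size at most $C_0\log\kappa$, such that:*

*(a) summing out the new spins produces a factor proportional to $e^{V(\sigma)}$;*

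*(b) given $\sigma$, their views have distribution $(1-\delta)Q+\delta Q_\sigma$, where $Q$ does not depend on $\sigma$.*

### 5.3. Computational hardness

**Theorem 2 (Lower bound).** *There is a constant $c>0$ with the following property. Let $\Delta$, $\varepsilon$ and $n$ be functions of $p$, computable in time $\mathrm{poly}(p)$, such that for large $p$,*

$$\Delta\le p^c,\qquad e^{-\Delta^{1/4}}\le\varepsilon\le\Delta^{-4},\qquad\max(p,n)\le e^{c\Gamma}. \tag{7}$$

*Suppose an estimator has accuracy $\varepsilon$ using $n$ examples and time $T\ge n$. Then satisfiability of formulas of length at most $p^c$ can be decided with bounded error in time $T\cdot\mathrm{poly}(p)$. This holds even if the estimator is told every parameter except one field.*

**Construction.** Let $\varphi$ be the formula. Set

$$D=2\lfloor\Delta/2\rfloor,\qquad\xi=\varepsilon^{1/3},\qquad\kappa=\lceil2\log_2(np)\rceil.$$

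By (7), $\Gamma\le2\sqrt\Delta$, so $\Delta\to\infty$ and $\kappa\le14c\sqrt\Delta$. Since $D\xi\le\varepsilon^{1/12}$, Lemma 3 applies with $\lambda=\Omega(\log(\Delta/\varepsilon))$. Its bound is then at most $8e^{-c_2\Gamma}$, for a constant $c_2>0$ that does not depend on $c$.

Consider strings $z=(b,\chi,\chi',\tilde s,r)$, and let $k$ be their length in bits. Here $b$ is a sign, $\chi$ is an assignment for $\varphi$, $\chi'\in\{0,1\}^\kappa$, $\tilde s\in\{\pm1\}^D$, and $0\le r<2^{D+\kappa}$. A verifier accepts $z$ if both of the following hold:

1. Either $b=+$ and $\chi$ satisfies $\varphi$, or $b=-$ and $\chi,\chi'$ are all zeros.
2. $r<2^{D+\kappa-1}\nu_b(m(\tilde s))$.

The thresholds in the second test are precomputed to within $1$. This changes the weights $\nu_b$ by a relative error of at most $2^{-\kappa}$.

The circuit $C$ has $k$ coins, which form $z$. Each coin feeds its own tree of identity gates. These trees pass $z$ to $k$ disjoint copies of the verifier, each ending in an output. The tree of $\tilde s_j$ also ends in an *interface* output. Compile $C$ to $C^\star$ by Lemma 4, and build an Ising model as follows.

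- Represent the $j$-th interface output of $C^\star$ by one spin $s_j$. Represent the value of every other gate by the product of a group of $q_0$ spins, where the constant $q_0$ satisfies $(1-8\eta^3)^{q_0}\le\delta_0/2$.
- Impose the *constraints* that every non-coin gate computes correctly and that every verifier accepts. Each violated constraint multiplies the weight by $e^{-\kappa}$. This gives one factor per non-coin gate, on at most $3q_0$ spins. Implement it by Lemma 5 with $\delta=\delta_0/2$.
- Add the hub $u$ with the factor $2^{um(s)}(1\pm\xi u)$.

Call the two resulting models $\mathbb P_\pm$. They differ only in the field of the hub. The hub has degree $D$, and every other spin has degree $O(\kappa^2)=O(c^2\Delta)$. The number of spins is polynomial in $|\varphi|+\Delta$. So for small $c$, Assumption 1 holds and there are at most $p$ spins. Add isolated spins to reach exactly $p$.

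Let $\mathbb I_\pm$ be $\mathbb P_\pm$ conditioned on no constraint being violated. Although accepted strings can be exponentially rare, repeating the verifier makes this conditioning harmless.

**Lemma 6 (Violations are rare).** *The distributions $\mathbb P_\pm$ and $\mathbb I_\pm$ are within $O(pe^{-\kappa})$.*

*Proof of Theorem 2.* Under $\mathbb I_\pm$, the pair $(z,u)$ has weight

$$\mathbf 1[z\text{ is accepted}]\;2^{um(\tilde s)}(1\pm\xi u).$$

Given this pair, $C^\star$ runs correctly, with coins that are uniform subject to the bundle values $z$. In particular $s=\tilde s$. Each spin group is uniform subject to its product, and the auxiliary spins are then independent.

Let $\mathbb S$ be $\mathbb I_-$ conditioned on $b=-$. We can sample from $\mathbb S$ in polynomial time, with negligible rounding error, without knowing whether $\varphi$ is satisfiable. To do so, draw $(u,m)$ from its explicit distribution, draw $\tilde s$ and $r$, and run the circuit forward.

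We claim that the views under $\mathbb S$ are within $o(1/n)$ of the views under $\mathbb P_-$ if $\varphi$ is unsatisfiable, and under $\mathbb P_+$ if $\varphi$ is satisfiable.

*The unsatisfiable case.* Here $\mathbb S=\mathbb I_-$, and the claim follows from Lemma 6.

*The satisfiable case.* At least $2^\kappa$ pairs $(\chi,\chi')$ pass the first test with $b=+$, and only one does with $b=-$. Also $\nu_-\le5\nu_+$. So under $\mathbb I_+$, the distribution of $(u,s)$ is within $O(2^{-\kappa})$ of $\pi_+$. Under $\mathbb S$, it is within $O(2^{-\kappa})$ of $\pi_-$.

Call the views of all spins other than $u$ and $s$ the *outer views*. Given the gate values, we generate them as follows.

Mark each factor independently with probability $\delta_0/2$. By Lemma 5(b), the auxiliary views of an unmarked factor can be drawn from a fixed distribution. For the marked factors, generate the spin groups they involve, and then the views of these groups and of the auxiliary spins. This needs only the inputs and value of each marked factor's gate.

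A group involved in no marked factor affects only its own views. If one of its spins is erased, the distribution of these views does not depend on the group's product. So we may mark each group independently with probability $(1-8\eta^3)^{q_0}$, and we need the value of such a group only if it is marked.

Let $E$ be the set of gates whose factor or group is marked. The marks are independent of the gate values and of $u$, and $E$ satisfies the hypothesis of Lemma 4(c). The outer views have been generated from the marks and from what $E$ reveals.

Except with probability $p2^{-\kappa}+2^D16^{-D/2}$, the set $E_0$ contains only outputs, and its interface outputs form a set $S$ with $|S|\le D/2$. The verifier outputs are constant under both $\mathbb S$ and $\mathbb I_+$. By Lemma 4(b), all views can then be generated from $u$, $s_S$ and the views of the other $s_j$, by the same procedure under both distributions. By Lemmas 3(b) and 6, the views under $\mathbb S$ and $\mathbb P_+$ are therefore within

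$$O(p2^{-\kappa})+2^{-D}+8e^{-c_2\Gamma}.$$

This is $o(1/n)$ if $c\le c_2/2$, which proves the claim.

*Deciding $\varphi$.* Run the estimator on $n$ examples from $\mathbb S$, and let $\hat w$ be its answer at the hub. Draw $s$ uniformly subject to $m(s)=0$. Declare $\varphi$ satisfiable if $L_{\hat w}(s)>0$.

By the claim, up to error $o(1)$ we may assume that the examples come from the appropriate $\mathbb P_\pm$. When $m(s)=0$, the true conditional mean of $u$ is $\pm\xi$. By Pinsker's inequality, a wrong answer at $s$ forces $\mathrm{kl}\ge\xi^2/2$. So for a fresh $s$ from $\mathbb P_\pm$, the probability that $m(s)=0$ and the answer at $s$ is wrong is at most $2\varepsilon/\xi^2=2\varepsilon^{1/3}$.

This fresh $s$ is within $O(1/p)$ of its distribution under $\pi_\pm$, which is uniform given $m=0$. By Lemma 3(a), our test errs with probability at most $2\sqrt D\,(2\varepsilon^{1/3}+O(1/p))+o(1)=o(1)$. □

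**Corollary 1 (The exponent is optimal).** *Let $\Delta(p)$ and $\varepsilon(p)$ be efficiently computable and satisfy the first two conditions in (7).*

*(a) If $\Gamma=O(\log p)$, accuracy $\varepsilon$ is attainable in time $\mathrm{poly}(p)$. If $\Gamma=\omega(\log p)$, it is not, unless NP = RP.*

*(b) Unless NP = RP, no estimator has accuracy $\Delta^{-4}$ in time $\mathrm{poly}(p)\,e^{c\Gamma/2}$ for all $p$ and $\Delta$.*

*(c) Under the randomized exponential time hypothesis, time $e^{c\Gamma}$ is insufficient along every such sequence with $p\le e^{c\Gamma}$.*

*Proof.* Part (a) follows from Theorems 1 and 2, since $\log(\Delta/\varepsilon)\le\Gamma$ in this range and NP ⊆ BPP implies NP = RP.

For (b), let the polynomial factor be at most $p^a$ with $a\ge1$. Choose the least $\Delta(p)$ with $e^{c\Gamma/2}\ge p^a$. The running time is then polynomial in $p$ and at most $e^{c\Gamma}$, so Theorem 2 applies.

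For (c), we have $\Gamma\le2p^{c/2}$. Theorem 2 would thus decide formulas $\varphi$ in time $2^{O(\sqrt{|\varphi|})}$. □

## 6. Discussion

Views replace supervision at a polynomial cost in data, but at a cost of $e^{\Theta(\Gamma)}$ in computation. An unbounded estimator can use the entire model to interpret one neighborhood. In the worst case, an efficient estimator cannot improve on the exponent achieved from that neighborhood alone.

The closest algorithm is that of Goel et al. (2019), who run a stochastic gradient method on the interaction screening loss using unbiased gradients from corrupted data. We borrow this scheme, and the improvement comes from the new loss. Jayakumar et al. (2026) learn Ising models from moments whose order is proportional to the total coupling strength. The difficulty of correcting the logistic score for noisy covariates goes back to Stefanski (1989).

The same cube-root exponent governs the sample complexity of noisy population recovery (Polyanskiy et al., 2017; De et al., 2020). Lemma 3 adapts their method of using an analytic function that is small on a short arc. Here the two distributions must in addition have exactly logistic conditionals. In population recovery the obstruction is statistical. In our setting Proposition 1 removes that obstruction, yet the exponent returns as a bound on time.

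Montanari (2015) and Bresler et al. (2014) showed that estimation from sufficient statistics alone is NP-hard, for models that are easy to estimate from samples. Bogdanov et al. (2008) and Moitra et al. (2021) proved hardness results for models whose hidden variables have no views. Theorem 2 gives the estimator i.i.d. examples with views of every variable. Blanc et al. (2025) based computational-statistical tradeoffs in PAC learning on NP-hardness by limiting the number of examples. Corollary 1(a) allows any polynomial number. Treating noisy observations as random probes is an idea of Duc et al. (2014), and circuits that tolerate a constant probing rate originate with Ajtai (2011).

Several questions remain. Our results concern binary pairwise models, and larger cliques may have a different exponent. The lower bound does not cover constant $\varepsilon$. The hard models are also highly engineered, and it would be interesting to know whether random dense models behave in the same way.

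## A. Proofs

### A.1. Lemma 1

*Proof.* We use the Chebyshev approximation of monomials (Newman & Rivlin, 1976), in the random-walk form of Sachdeva & Vishnoi (2014). Let $M=(N-1)/2$ and let $X$ be a sum of $M$ independent fair signs. The Chebyshev polynomials satisfy $T_j(\cosh\psi)=\cosh j\psi$, so $y^M=\mathbb E\,T_{|X|}(y)$. Define

$$Q(y)=\mathbb E\big[T_{|X|}(y)\,\mathbf 1[|X|\le d]\big],\qquad P(y)=N\int_0^yQ(y')^2\,dy',\qquad g(t)=P\big(1-\tanh(t/N)\big).$$

Since $P$ is nondecreasing, $g$ is nonincreasing. We have $|Q|\le1$ on $[0,1]$, and $0\le Q(y)\le y^M$ for $y\ge1$.

Hoeffding's inequality gives $\mathbb P(|X|>d)\le2e^{-16\ell}$, which bounds $|Q(y)-y^M|$ on $[0,1]$. If $1\le y=\cosh\psi\le1+\ell/N$ with $\psi\ge0$, then $\psi^2M\le\ell$. By Cauchy–Schwarz,

$$|Q(y)-y^M|\le\big(\mathbb E e^{2\psi|X|}\cdot\mathbb P(|X|>d)\big)^{1/2}\le\big(2e^{2\ell}\cdot2e^{-16\ell}\big)^{1/2}=2e^{-7\ell}.$$

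On $[0,1+\ell/N]\subseteq[0,2]$, both $|Q|$ and $y^M$ are at most $e^{\ell/2}$. Since $8N\le e^\ell$, both $P(y)-y^N$ and its derivative are at most $e^{-5\ell}$ in absolute value there. Consequently,

$$|g(t)-g_0(t)|\le e^{-5\ell}\quad\text{and}\quad|g'(t)-g_0'(t)|\le e^{-5\ell}\qquad\text{for }t\ge-\ell. \tag{8}$$

(a) For $t\ge-\ell$, use (8). For $y\ge1$ we have $0\le P(y)\le P(1)+y^N-1\le2y^N$. So for $t<-\ell$ we have $|g-g_0|\le g_0\le e^{-t}$, while $e^t/(2\cosh t)\le e^{2t}$. The product is at most $e^{-\ell}$.

(b) Using $\cosh x\le e^{|x|}$,

$$-g_0'(t)=e^{-t+t/N}\cosh^{-N-1}(t/N)\ge e^{-2|t|}\ge\tfrac14\operatorname{sech}^2t.$$

For $t\ge-\ell$, combine this with (8). For $t<-\ell$, the required lower bound is negative, and $-g'\ge0$.

(c) On the strip $|\operatorname{Im}t|\le\pi N/4$, the function $\tanh(t/N)$ is analytic and has modulus at most $1$. The Chebyshev recurrence gives $|T_j(y)|\le5^j$ for complex $|y|\le2$. Hence $|g|\le H\triangleq2N\cdot25^d$ on the strip.

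Let $U=(N+\Delta)He^\ell=e^{O(d)}$ and $\tilde g(t)=g(t)e^{-t^2/U^2}$. On $[-2\Delta,2\Delta]$,

$$|\tilde g-g|\le4H\Delta^2/U^2\le e^{-\ell}/3.$$

Write $\tilde g(t)=\int\hat g(\omega)e^{\mathrm i\omega t}\,d\omega$. Shifting the contour in the integral defining $\hat g$ to an edge of the strip gives $|\hat g(\omega)|\le HUe^{-\pi N|\omega|/4}$. We can therefore truncate at $|\omega|=O(d/N)$ with error at most $e^{-\ell}/3$.

On the remaining interval, the integrand and its $\omega$-derivative are bounded by $e^{O(d)}$. A Riemann sum with $e^{O(d)}$ nodes, with $\hat g$ evaluated by quadrature in time $e^{O(d)}$, adds error at most $e^{-\ell}/3$. Its real part is the required $\check g$. □

### A.2. Lemma 3

*Proof.* Let $\delta=(\lambda/D)^{1/3}$ and

$$K(\zeta)=\exp\Big(-\frac{\lambda}{1+\delta-\zeta/2}\Big).$$

This function is analytic and nonzero for $|\zeta|<2+2\delta$. It satisfies $|K|\le1$ for $|\zeta|\le2$, and $|K|\ge e^{-4\lambda}$ for $|\zeta|\le3/2$. Since $\operatorname{Re}\,(1+\delta-e^{\mathrm i\omega})^{-1}\ge\delta/(\delta+|\omega|)^2$,

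$$|K(2e^{\mathrm i\omega})|\le e^{-\lambda/(4\delta)}\qquad\text{for }|\omega|\le\delta. \tag{9}$$

*A partition of unity.* On a neighborhood of the annulus $\frac12\le|\zeta|\le2$, expand

$$\frac1{K(\zeta)K(1/\zeta)}=\sum_{j\in\mathbb Z}\beta_j\zeta^j.$$

The coefficients are real, and $\beta_j=\beta_{-j}$. Cauchy's estimate on $|\zeta|=3/2$ gives $|\beta_j|\le e^{8\lambda}(2/3)^{|j|}$. Define

$$\Theta(\zeta)=K(\zeta)K(1/\zeta)\Big(\frac{\beta_0}2+\sum_{j\ge1}\beta_j\zeta^{-j}\Big).$$

Then $\Theta(\zeta)+\Theta(1/\zeta)=1$. On $|\zeta|=2$ we have $|\Theta|\le3e^{8\lambda}|K|$. The identity then gives $|\Theta|\le4e^{8\lambda}$ on $|\zeta|=\frac12$.

*The weights.* Let $f_0(m)=2^{-|m|}(1-1/D)^{|m|}$ for $m\in\mathbb Z$. Its generating function $\hat f_0(\zeta)=\sum_mf_0(m)\zeta^m$ is invariant under $\zeta\mapsto1/\zeta$ and is bounded by $2D$ on the annulus.

Let $f(m)$ be the Laurent coefficients of $\hat f=2\hat f_0\Theta$. Then $f(m)+f(-m)=2f_0(m)$, so $f=f_0+f_1$, where $f_1$ is the odd part of $f$. Set

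$$\nu_\pm=f_0\pm\xi f_1.$$

All coefficients involved are convolutions of explicit, geometrically decaying sequences. This gives the claim about computation.

(a) Cauchy's estimate on the two boundary circles gives $|f(m)|\le16De^{8\lambda}2^{-|m|}$. Since $64De^{8\lambda}\xi=1$, we get $\xi|f_1(m)|\le\frac142^{-|m|}$. For $|m|\le D/2$ we also have $\frac12\le2^{|m|}f_0(m)\le1$, which proves the bounds on $\nu_\pm$.

The map $(u,s)\mapsto(-u,-s)$ exchanges the two weights in (6). So they share a normalizer $Z$, with

$$\pi_\pm(u,s)=Z^{-1}2^{-D}\nu_\pm(m)2^{um}(1\pm\xi u).$$

The sum $\sum_u2^{um}(1\pm\xi u)$ lies between $\frac122^{|m|}$ and $2\cdot2^{|m|}$, so $\frac18\le Z\le\frac52$. As $\nu_\pm(0)=1$,

$$\pi_\pm(m=0)\ge\tfrac45\,2^{-D}\tbinom D{D/2}\ge\frac1{2\sqrt D}.$$

(b) Direct expansion gives

$$(\pi_+-\pi_-)(+1,s)=\frac{2\xi}Z\,2^{-D}\,2^mf(m)=\frac1{2\pi Z}\int_{-\pi}^{\pi}2\xi\hat f(2e^{\mathrm i\omega})\prod_{j=1}^D\frac{e^{-\mathrm i\omega s_j/2}}2\,d\omega.$$

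On this circle, $2\xi|\hat f|\le24D\xi e^{8\lambda}|K|\le|K|$.

Each factor of the product is a complex measure on $\{\pm1\}$ with $\ell_1$ norm $1$ and total mass $\cos(\omega/2)$. A spin outside $S$ is erased with probability $8\eta^3$. So after passing to its views, its factor has norm at most

$$1-8\eta^3\big(1-\cos(\omega/2)\big)\le e^{-8\eta^3\omega^2/\pi^2}.$$

There are at least $D/2$ such spins. The part with $u=-1$ obeys the same bound by symmetry. By (9), the total variation distance is at most

$$8\sup_{|\omega|\le\pi}|K(2e^{\mathrm i\omega})|\,e^{-4\eta^3D\omega^2/\pi^2}\le8\max\big(e^{-\lambda/(4\delta)},\,e^{-4\eta^3D\delta^2/\pi^2}\big).$$

Finally, $\lambda/\delta=D\delta^2=D^{1/3}\lambda^{2/3}$. □

### A.3. Lemma 4

*Proof.* We describe one round $C\mapsto\widehat C$ and then iterate it.

*One round.* Subdivide every wire of $C$ by two identity gates, and call the gates of the resulting circuit *nodes*. Replace each wire, carrying a bit $a$, by two shares with $a_1\oplus a_2=a$. Replace each node by a constant-size *gadget*:

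- A coin becomes two coins.
- An output becomes an XOR gate followed by an output.
- A gate $f$ is a multilinear polynomial over $\mathbb F_2$, so $f(a_1\oplus a_2,b_1\oplus b_2)=\bigoplus_{i,j}f_{ij}(a_i,b_j)$ for suitable $f_{ij}$. For each outgoing wire, draw a fresh coin $r$ and send the shares $r$ and $r\oplus f_{11}\oplus f_{12}\oplus f_{21}\oplus f_{22}$, summing from left to right. Gates with one input are treated in the same way, and identity gates make any copies needed.

The block of a gate of $C$ consists of its gadget and the gadgets on its incoming wires. Property (a) then holds, and it is preserved by iteration.

Condition on the run of $C$. The first shares on the subdivided wires are independent uniform bits. Every value in a gadget is a function of the shares on the wires incident to its node. This has two consequences.

1. Sets of nodes that are disjoint and pairwise nonadjacent have independent contents. The distribution for each set depends only on the unshared values of its incident wires.
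2. Outside the output gadgets, what a single gate reveals has a distribution that does not depend on the run of $C$. Indeed, it is a function of one uniform bit, or of a pair $(a_i,b_j)$, or of some $f_{ij}(a_i,b_j)$ together with a partial sum masked by $r$.

*Charging.* Let $E$ be a set of gates of $\widehat C$. Call a node *touched* if its gadget meets $E$, and consider the connected components of touched nodes. A component is *harmless* if it contains just one gate of $E$ and is not an output node.

Charge every other component to all the gates of $C$ that it contains. If it contains none, it lies within one wire of $C$, and we charge it to the gate that this wire enters. Let $E'$ be the set of charged gates. By facts 1 and 2, the conditional distribution of what $E$ reveals depends only on what $E'$ reveals in $C$.

Each non-output gate $\mathsf g\in E'$ has two *witnesses* in $E$:

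- If $\mathsf g$ is itself a charged component, take two gates in its gadget.
- If $\mathsf g$ lies in a larger component, take one gate in its gadget and one in an adjacent identity gadget.
- Otherwise, take two gates from a component within a wire that was charged to $\mathsf g$.

These witnesses are not outputs. Each output in $E'$ has one witness, taken from its own gadget or from a component within a wire that was charged to it. Different members of $E'$ have different witnesses, because each added identity node is adjacent to exactly one gate of $C$. For each gate, the witnesses come from a fixed set of at most $c_0$ candidates, where $c_0$ is an absolute constant.

*Iteration.* Call a random set $E$ *$(\delta,\rho)$-sparse* if any $i$ non-outputs and $j$ outputs all belong to it with probability at most $\delta^i\rho^j$. A union bound over witnesses shows that $E'$ is then $((c_0\delta)^2,\rho+c_0\delta)$-sparse.

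Let $C^\star$ be the result of $J=\lceil\log_2\kappa\rceil$ rounds, so that its size is $|C|\kappa^{O(1)}$. Let $E_0$ be the result of charging $J$ times. Composing the conditional distributions proves (b).

Take $\delta_0=1/(48c_0^2)$. An independent set as in (c) is $(\delta_0,\delta_0)$-sparse. After $j$ steps we have $c_0^2\delta_j\le2^{-2^j}$, and each step at least halves $\delta_j$. Hence $\delta_J\le2^{-\kappa}$ and $\rho_J\le(1+2c_0)\delta_0\le1/16$. This proves (c). □

### A.4. Lemma 5

*Proof.* Constants here may depend on $q$. As in universal approximation by Boltzmann machines (Le Roux & Bengio, 2008), we use one type of auxiliary spin for each pattern $\tau\in\{\pm1\}^q$. We take $R=\lceil C_2\kappa^2\rceil$ spins of each type, with $C_2$ chosen below.

A spin of type $\tau$ has couplings $\tau/2$ and field $\frac12\log(\alpha_\tau/R)$. Let $M[\sigma,\tau]=e^{\sigma^\top\tau}$. Since $\sum_\tau\tau=0$, summing out all auxiliary spins gives a factor whose logarithm is, up to a constant,

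$$\sum_\tau R\log\big(1+M[\sigma,\tau]\alpha_\tau/R\big)=(M\alpha)[\sigma]-\mathcal E(\alpha)[\sigma].$$

For positive $\alpha$, the remainder $\mathcal E$ has size $O(\|\alpha\|_\infty^2/R)$ and derivative $O(\|\alpha\|_\infty/R)$.

The matrix $M$ is a tensor power of an invertible $2\times2$ matrix, and $M\mathbf 1$ is a multiple of $\mathbf 1$. Choose a constant $C_1$ such that $\alpha^0=M^{-1}V+C_1\kappa\mathbf 1$ has entries in $[\kappa,2C_1\kappa]$. For large $C_2$, the map

$$\alpha\mapsto\alpha^0+M^{-1}\mathcal E(\alpha)$$

sends the sup-norm unit ball around $\alpha^0$ into itself and contracts distances by $\frac12$. Its fixed point is positive, can be computed by iteration, and satisfies (a). The fields have size $O(\log R)$.

Given $\sigma$, the auxiliary spins are independent, and each equals $+1$ with probability $O(\kappa/R)$. The views of each therefore have $\chi^2$-divergence $O(\kappa^2/R^2)$ from the views of a spin fixed at $-1$. For all $2^qR$ spins together, the divergence is $e^{O(1/C_2)}-1$.

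For large $C_2$, each of the $2^q$ conditional distributions of the views is thus within $2^{-q}\delta$ of one fixed distribution. Their pointwise minimum then has mass at least $1-\delta$, which proves (b). □

### A.5. Lemma 6

*Proof.* Sum out the auxiliary spins and the hub. The hub leaves the factor

$$W(s)=\sum_u2^{um(s)}(1\pm\xi u),$$

which changes by a factor of at most $2$ when one $s_j$ is flipped.

Every assignment of gate values is represented by the same number of spin configurations. Moreover, the set $\mathcal F$ of violated constraints and the coins of $C^\star$ together determine all gate values. So, up to a common constant, the total weight of the configurations with violation set $\mathcal F$ is $e^{-\kappa|\mathcal F|}Z_{\mathcal F}$. Here $Z_{\mathcal F}$ is the average, over the coins of $C^\star$, of $W(s)$ times the indicator that the verifier outputs agree with $\mathcal F$.

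In this average the string $z$ of coin bundle values is uniform. In particular,

$$Z_\emptyset=2^{-k}\sum_{z\text{ accepted}}W(\tilde s(z))>0.$$

Let $j=|\mathcal F|$. We claim that $Z_{\mathcal F}\le4^jZ_\emptyset$.

Suppose $j<k$. Then some copy of the verifier has no violated constraint in any of its blocks. By Lemma 4(a), when the indicator is nonzero, the string $z'$ of bundle values entering this copy is accepted.

Let $I$ be the set of coordinates whose trees, including their interface outputs, contain a violation. It is determined by $\mathcal F$, and $|I|\le j$. Outside $I$, the string $z'$ agrees with $z$, and $s$ agrees with $\tilde s(z')$. Hence $W(s)\le2^jW(\tilde s(z'))$. Each accepted $z'$ is compatible with at most $2^j$ values of $z$, which proves the claim in this case.

Suppose instead that $j\ge k$. Since $D\le k$,

$$Z_{\mathcal F}\le\max W\le2^D\min W\le2^{D+k}Z_\emptyset\le4^jZ_\emptyset.$$

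There are at most $2p$ constraints. The probability that any is violated is therefore at most $(1+4e^{-\kappa})^{2p}-1=O(pe^{-\kappa})$. □
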